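\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Js}{\mathsf{J}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stealth Attacks on AC State Estimation: The Small-Noise Trade-off Between Information Stolen and Information Destroyed}
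\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information that a stealthy data injection attack removes from the operator of a power grid is characterized as a function of the information that the attacker has about the current state. In the linearized model, an attack that is independent of the state keeps the operator's mutual information bounded, however accurate the sensors are. For nonlinear AC models, the trade-off is determined here to first order in $\log(1/\sigma)$ as the noise level $\sigma$ vanishes. The results hold for every bounded state density and cover all attacks that meet a fixed Kullback-Leibler (KL) constraint. For grids with known voltage magnitudes and branch flow meters, on every connected metering graph and for almost all impedance angles, the trade-off is an explicit piecewise linear function governed by the packing of spanning trees. In particular, state-independent attacks remove at most one degree of freedom per bridge, the price of removing all degrees of freedom is the largest distance between two spanning trees, and information is destroyed at the rate of exactly one nat per stolen nat if and only if there are two edge-disjoint spanning trees. This one-for-one law is also proved for fully metered grids of lossy lines with line charging and unknown voltage magnitudes. When the attacker's side information is limited in entropy, it is proved for bridgeless flow-metered grids with arbitrary impedances. The trade-off is evaluated on the topology of the IEEE 14-Bus test system.
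\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} operation of a power grid rests on estimates of its state computed from remote measurements. Data injection attacks (DIAs) corrupt these estimates by adding to the measurements a vector that the operator does not recognize as an anomaly \cite{liu}. Such an attack uses two kinds of knowledge. Knowledge of the network changes slowly and can be collected offline. Knowledge of the current state expires quickly and has to be stolen in real time.

In the linearized model the second kind is not needed, because every vector in the column space of the Jacobian leaves the residual unchanged in every state \cite{liu}. A Bayesian formulation is developed in \cite{kosut}. Sun, Esnaola, Perlaza and Poor \cite{sun17,sun} measure disruption by the mutual information between the state and the compromised measurements, measure stealth by a KL divergence, and construct Gaussian attacks that are independent of the state. Their framework is extended to learned statistics in \cite{learning} and to sparse attacks in \cite{sparse}. For AC state estimation, the simulations in \cite[Sec.~V-B]{sun} show that the attack degrades when the operating point is known imperfectly, but no limit on what other attacks could achieve is given.

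The role of the operating point in the AC model has been examined by several authors. Attacks designed for the DC model are shown to lose their effect in \cite{jia}, and the data needed to hide an AC attack are discussed in \cite{hug}. Attacks based on imperfect state knowledge are constructed in \cite{rahman,zhao}, and sparse AC attacks in \cite{jin}. More recently, the limits of residual tests are related to the measurement manifold in \cite{xiao}. In \cite{li}, that manifold is described by cycle equations, and the network information needed to reconstruct it is identified. These works concern particular attacks, particular detectors, or knowledge of the model. They leave open how much damage is possible with a given amount of information about the state.

The framework of \cite{sun} makes this question precise, since it allows knowledge and damage to be measured in the same unit. Let $n$ be the number of state variables and call $\log(1/\sigma)$ nats one \emph{degree of freedom} (DoF), so that the operator obtains $n$ DoF in the absence of an attack. The attacker knows the model, can alter every meter, and chooses any side information worth $\rho$ DoF. In this paper the number of DoF that survive the best stealthy attack is determined as $\sigma\to0$, for states with a bounded density and any fixed positive KL budget.

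The main result, Theorem~\ref{th:main}, concerns grids with known voltage magnitudes and branch flow meters. Suppose that deleting a set $S$ of edges splits the connected metering graph into $\nu(S)+1$ islands. Then the attacker can destroy $\nu(S)$ DoF at the price of $|S|-\nu(S)$ DoF. It can destroy all $n$ DoF at the price $\max|T_1\setminus T_2|$, where $T_1$ and $T_2$ range over spanning trees. For almost all impedance angles, no attack improves on time sharing between these options. Theorem~\ref{th:full} shows that $(n-\rho)^+$ DoF survive when the voltage magnitudes are unknown but metered and a spanning tree of lossy lines with charging is fully metered. Theorem~\ref{th:entropy} treats side information of limited entropy for any observable analytic measurement function. It yields $(n-\rho)^+$ on every bridgeless flow-metered grid, including lossless ones.

The graph quantities that appear are classical. They are the distance between trees and the principal partition of Kishi and Kajitani \cite{kishi}, and the strength of a network \cite{cunningham}. The converse compares the Jacobians at two states, as is done for two susceptance settings in moving target defense, where complete protection requires at least $2n$ branches \cite{zhang}. Two edge-disjoint spanning trees also govern the rank of a similar matrix in rigidity theory \cite{kitson}. A rank computation does not suffice here, because the attacker selects the second state and can select it where the matrix is almost singular. The central step is a bound, valid at all scales simultaneously, on the volume of such choices.

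Section~\ref{sec:model} sets up the problem and Section~\ref{sec:attack} constructs the attacks. Their optimality is proved in Section~\ref{sec:converse}. Section~\ref{sec:entropy} treats the entropy constraint, Section~\ref{sec:ieee} evaluates the trade-off on a test system, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

\subsection{Bayesian Framework with Nonlinear Measurements}

The measurements without and with an attack are
\begin{equation}
Y=h(X)+Z,\qquad Y_A=h(X)+Z+A .
\end{equation}
The state $X$ has a bounded density on $\Xc=(-\pi,\pi)^n$, which does not depend on $\sigma$. Nondegenerate Gaussian angles reduced modulo $2\pi$ are an example. The noise $Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$ is independent of $X$. Throughout, $h:\RR^n\to\RR^m$ is real analytic and \emph{observable}, meaning that its Jacobian $\Hm(x)$ has rank $n$ at some point, and hence almost everywhere. An attack is an arbitrary conditional distribution of $A$ given $(X,Z)$.

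The main model is the following. There are $n+1$ buses with known voltage magnitudes and, as in \cite{sun}, the state consists of the angles of the $n$ non-reference buses. Every active or reactive branch flow is a constant plus a sinusoid of the angle difference $\theta$ across the branch. For instance, up to additive and multiplicative constants, the active flows at the two ends of a line are
\begin{equation}\label{eq:ends}
\sin(\theta-\psi)\quad\text{and}\quad\sin(\theta+\psi),
\end{equation}
where $\tan\psi$ is the ratio of resistance to reactance. The sinusoids metered between two buses span a space of dimension $0$, $1$ or $2$. Joining the two buses by that many edges defines the \emph{metering graph} $\Gc$, with edge set $E$ and $\ell=|E|$. The two edges of a double edge are oriented alike. If $\Bm\in\ZZ^{\ell\times n}$ is the reduced incidence matrix of $\Gc$, then
\begin{equation}\label{eq:flow}
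h(x)=h_0+\Mm\phi(x),\qquad \phi_e(x)=\sin\big((\Bm x)_e+\alpha_e\big),\quad e\in E,
\end{equation}
where $\Mm$ has full column rank. A model of the form \eqref{eq:flow} with $\Gc$ connected is called a \emph{flow-metered grid}. It is observable, and it may include any injection meter that is an affine combination of metered flows.

The phase $\alpha_e$ of a single edge is the impedance angle of its branch, up to a sign and a fixed offset. The phases of a double edge differ modulo $\pi$. They can be replaced by any other such pair, since this only changes $\Mm$.

\subsection{Information-Theoretic Setting}

Fix $\delta>0$. An attack is \emph{stealthy} if $D(P_{Y_A}\|P_Y)\le\delta$. By Pinsker's inequality, the probability of detection of any test then exceeds its probability of false alarm by at most $\sqrt{\delta/2}$. If $A$ is generated from side information $W$, then $I(X;A)\le I(X;W)$, with equality for $W=A$. The best that can be done with $R$ nats about the state is therefore
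\begin{equation}\label{eq:problem}
I^\star_\sigma(R)=\inf\big\{I(X;Y_A):\ I(X;A)\le R,\ D(P_{Y_A}\|P_Y)\le\delta\big\}.
\end{equation}
The budget has an operational meaning. Suppose that an insider who sees $X$ shares a random key with the party that injects $A$. The insider's message then needs entropy at least $I(X;A)$, and an expected length that exceeds this by a logarithmic term suffices for any $P_{A|X}$ \cite{sfrl}.

The attacks of \cite{sun} have $R=0$. For $h(x)=\Hm x$ and a Gaussian state with covariance $\boldsymbol\Sigma$, the Gaussian attack with covariance $\lambda^{-1}\Hm\boldsymbol\Sigma\Hm^\Tt$ has divergence at most $n/(4\lambda^2)$ and leaves at most $\frac n2\log(1+\lambda)$ nats, for every $\sigma$. In the linearized model, all $n$ DoF are thus destroyed for free.

Logarithms are natural and $\Lambda=\log(1/\sigma)$. The vector $[v]$ is $v$ rounded down to the lattice of spacing $\sigma$. The noise level is always taken to be small enough. Constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ may depend on $h$, $P_X$, $\delta$ and on quantities fixed before $\sigma$, but not on the attack.

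\begin{proposition}\label{pr:quant}
Let $V$ and $V'$ be random vectors in $\RR^j$ with finite second moments.
\begin{enumerate}
\item[(a)] If $\EE\|V\|^2=O(1)$, then $\PP[\Bc]\,H([V]\mid\Bc)\le \PP[\Bc]\,j\Lambda+C$ for every event $\Bc$.
\item[(b)] If $\EE\|V-V'\|^2=O(\sigma^2)$, then $H([V]\mid V')\le H([V]-[V'])\le C$.
\item[(c)] If $N\sim\mathcal N(\mathbf 0,\epsilon^2\sigma^2\mathbf I_j)$ is independent of $V$ and $\epsilon>0$ is fixed, then $I(V;V+N)=H([V])+O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
An integer random variable with variance $s$ has entropy at most $\frac12\log(s+\frac1{12})+C$ \cite{cover}. Applied to each coordinate, this gives (b). It also gives (a), since conditioning on $\Bc$ multiplies second moments by at most $1/\PP[\Bc]$ and $t\log(1/t)$ is bounded on $(0,1]$. For (c), the Gaussian channel capacity gives $I(V;V+N\mid[V])\le C$, and (b) gives $H([V]\mid V+N)\le C$.
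\end{proof}

The next lemma contains everything that is used about stealth.

\begin{lemma}\label{le:stealth}
It holds that $H([h(X)])=n\Lambda+o(\Lambda)$. Moreover, stealthy attacks have the following properties.
\begin{enumerate}
\item[(a)] $\EE\|A\|^2\le C$.
\item[(b)] $I(X;Y_A)\ge n\Lambda-H([A]\mid X)-o(\Lambda)$.
\item[(c)] Let $\Oc\subseteq\Xc$ be open and of full measure, and let $\eta>0$. There are a compact set $\Kc\subset\Oc$ and a constant $K$, independent of $\sigma$ and of the attack, such that the event
\begin{equation}\label{eq:event}
\Ec=\big\{X\in\Kc\ \text{and}\ \|h(X)+[A]-h(x')\|\le K\sigma\ \text{for some } x'\in\Kc\big\}
\end{equation}
has probability at least $1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality $\EE_P f\le D(P\|Q)+\log\EE_Q\exp f$ gives $\EE\|Y_A\|^2\le\delta+\log\EE\exp\|Y\|^2\le C$, and (a) follows. By data processing, every measurable set $\Bc$ satisfies
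\begin{equation}\label{eq:dp}
\PP[Y_A\in\Bc]\le\frac{\delta+\log2}{\log(1/\PP[Y\in\Bc])}.
\end{equation}
Let $\Bc$ be the set of points at distance more than $K\sigma/3$ from $h(\Kc)$. Then $\PP[Y\in\Bc]\le\PP[X\notin\Kc]+\PP[\|Z\|>K\sigma/3]$, which is arbitrarily small for large $\Kc$ and $K$. If $K\ge3\sqrt m$, the event $\Ec$ occurs whenever $X\in\Kc$, $Y_A\notin\Bc$ and $\|Z\|\le K\sigma/3$. This proves (c).

For (b), fix a small $\eta'>0$ and a compact set $\Kc$ on which $\Hm$ has rank $n$, with $\PP[X\notin\Kc]\le\eta'$. Finitely many balls on which $h$ is bi-Lipschitz cover $\Kc$. Conditioning on $Z$ therefore gives $\PP[X\in\Kc,[Y]=y]\le C_0\sigma^n$ for all $y$. Call $y$ heavy if $P_{[Y]}(y)>C_0\sigma^n/\eta'$. There are at most $\eta'/(C_0\sigma^n)$ heavy points, so $[Y]$ is heavy with probability at most $2\eta'$. By \eqref{eq:dp}, $[Y_A]$ is heavy with probability at most some $\eta''$ that vanishes with $\eta'$. Hence
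\[
H([Y_A])=\EE\big[-\log P_{[Y]}([Y_A])\big]-D(P_{[Y_A]}\|P_{[Y]})\ge(1-\eta'')n\Lambda-C,
\]
and so $H([Y_A])\ge n\Lambda-o(\Lambda)$. Proposition~\ref{pr:quant}(b) with $V=Y_A$ and $V'=h(X)+[A]$ gives $H([Y_A]\mid X)\le H([A]\mid X)+C$, which proves (b). The case $A=0$ and Proposition~\ref{pr:quant}(b) give $H([h(X)])\ge n\Lambda-o(\Lambda)$. The matching upper bound holds because $[h(X)]$ takes $O(\sigma^{-n})$ values.
\end{proof}

In particular, $I(X;Y)=n\Lambda+o(\Lambda)$ by Proposition~\ref{pr:quant}(c).

\section{Information-Theoretic Attack}\label{sec:attack}

\subsection{Attacks with State Information}

Time sharing means choosing among several attacks at random, independently of $(X,Z)$. Mutual information is convex in the channel and KL divergence is convex. Time sharing therefore preserves stealth, and it yields at most the averages of $I(X;A)$ and of $I(X;Y_A)$. The first construction shows that one DoF of knowledge always suffices to destroy one DoF.

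\begin{proposition}\label{pr:one}
For every $\rho>0$ there is a stealthy attack, generated from a discrete message $W$ with $H(W)\le\rho\Lambda$, for which $I(X;Y_A)\le(n-\rho)^+\Lambda+o(\Lambda)$.
\end{proposition}

\begin{proof}
Let $W$ be $X$ rounded to a lattice of spacing $\epsilon\sigma$, let $X'$ be an independent copy of $X$, and put $A=h(X')-h(W)$. Given $(X,X')$, the vector $Y_A$ is Gaussian with mean $h(X')+h(X)-h(W)$. Convexity of the divergence gives
\[
I(X;Y_A)+D(P_{Y_A}\|P_Y)=D(P_{XY_A}\|P_XP_Y)\le\frac{\EE\|h(X)-h(W)\|^2}{2\sigma^2},
\]
which is at most $\delta$ for a small fixed $\epsilon$. Use this attack with probability $p<\min\{1,\rho/n\}$, and otherwise send an empty message and do not attack. Then $H(W)\le pn\Lambda+C\le\rho\Lambda$ and $I(X;Y_A)\le(1-p)n\Lambda+o(\Lambda)$. The claim follows as $p$ increases to its limit.
\end{proof}

The second construction replaces the state by a fresh sample that agrees with it in a chosen statistic.

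\begin{proposition}\label{pr:resample}
Let $Q$ be a function of $X$ with finitely many values, and let $X'$ be a conditionally independent copy of $X$ given $Q$. Put $\Delta=h(X')-h(X)$ and $A=\Delta+\epsilon Z'$, where $Z'$ is an independent copy of $Z$ and $m\epsilon^4=4\delta$. This attack is stealthy and satisfies
\[
I(X;Y_A)\le H(Q),\qquad I(X;A)\le H([\Delta])+H(Q)-n\Lambda+o(\Lambda).
\]
\end{proposition}

\begin{proof}
Here $Y_A=h(X')+Z+\epsilon Z'$, and $X'$ has the law of $X$. The divergence is therefore at most $\frac m2(\epsilon^2-\log(1+\epsilon^2))\le\delta$. The Markov chain $X\to Q\to Y_A$ gives the first bound. For the second, write $I(X;A)=I(X,X';A)-I(X';A\mid X)$. The first term is $H([\Delta])+O(1)$ by Proposition~\ref{pr:quant}(c). The second term equals
\[
I(X';h(X')+\epsilon Z'\mid Q)\ge I(X';h(X')+\epsilon Z')-H(Q)=n\Lambda-H(Q)+o(\Lambda),
\]
by Proposition~\ref{pr:quant}(c) and Lemma~\ref{le:stealth}.
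\end{proof}

\subsection{Attack Construction on Flow-Metered Grids}

For $S\subseteq E$, let $\nu(S)+1$ be the number of connected components that remain when $S$ is deleted from $\Gc$. Define
\begin{equation}\label{eq:kappa}
\kappa(S)=|S|-\nu(S),\qquad \rho^\star=\min_{S\subseteq E}\big(n+|S|-2\nu(S)\big).
\end{equation}
Consider the points of the plane
\begin{equation}\label{eq:points}
(\rho^\star,0)\qquad\text{and}\qquad\big(\kappa(S),\,n-\nu(S)\big),\quad S\subseteq E .
\end{equation}
For $\rho\ge0$, let $d_\Gc(\rho)$ be the least second coordinate of a point of their convex hull whose first coordinate is at most $\rho$. The function $d_\Gc$ is continuous, convex, nonincreasing and piecewise linear with rational slopes.

\begin{proposition}\label{pr:ach}
On every flow-metered grid and for every $\rho>0$, it holds that $\limsup_{\sigma\to0}I^\star_\sigma(\rho\Lambda)/\Lambda\le d_\Gc(\rho)$.
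\end{proposition}

\begin{proof}
Fix $S$ and a maximal forest $F\subseteq E\setminus S$, which has $n-\nu(S)$ edges. The angle difference across any $e\notin S$ is a signed sum of those across $F$.

Apply Proposition~\ref{pr:resample} with $Q=[(\Bm X)_F]$. Then $H(Q)\le(n-\nu(S))\Lambda+C$. Also $\phi_e(X')-\phi_e(X)=O(\sigma)$ for $e\notin S$, so $H([\Delta])\le|S|\Lambda+C$. This attains the point $(\kappa(S),n-\nu(S))$ up to $o(1)$.

Next apply it with a constant $Q$, so that $I(X;Y_A)=0$. The vector $\Delta$ is a Lipschitz function of the bounded quantities $(\Bm X)_F$, $(\Bm X')_F$ and $\phi_S(X')-\phi_S(X)$. Thus $H([\Delta])\le(2n-2\nu(S)+|S|)\Lambda+C$, and minimizing over $S$ attains $(\rho^\star,0)$ up to $o(1)$.

Time sharing now gives the upper bound $d_\Gc(\rho')$ for each $0\le\rho'<\rho$, and continuity completes the proof.
\end{proof}

\section{Optimality of the Attack Construction}\label{sec:converse}

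\subsection{A Lower Bound on the Mutual Information}

By Lemma~\ref{le:stealth}(b), a damaging attack must choose among many vectors in a typical state. If it uses little information, each of these vectors must also be plausible in many states. The two requirements are compared through a continuous weight $J:\Oc\times\Oc\to[1,\infty)$, which depends on $\sigma$. Here $\Oc\subseteq\Xc$ is a fixed open set of full measure.

Given a compact set $\Kc\subset\Oc$ and a constant $K$, call $x'\in\Kc$ a \emph{witness} for $(x,a)\in\Kc\times\RR^m$ if $\|h(x)+a-h(x')\|\le K\sigma$. Let $\bar J(x,a)$ be the maximum of $J(x,x')$ over all witnesses, and let it be $0$ if there is none.

\begin{lemma}\label{le:weight}
Let $\mu,c\ge0$. Suppose that the following conditions hold for every $\Kc$ and $K$.
\begin{enumerate}
\item[(W1)] $J(x,x'')\le CJ(x,x')$ whenever $x,x'\in\Kc$ and $\|x''-x'\|\le\sigma$.
\item[(W2)] $\sup_a\int_\Kc\bar J(x,a)\,dx\le\exp(o(\Lambda))$.
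\item[(W3)] $\iint_{\Oc\times\Oc}J(x,x')^{-\mu}\,dx\,dx'\le\sigma^{n-c}\exp(o(\Lambda))$.
\end{enumerate}
Then every stealthy attack satisfies
\begin{equation}\label{eq:line}
I(X;Y_A)+\mu I(X;A)\ge(n-c)\Lambda-o(\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta<1/2$ and take $\Kc$, $K$ and $\Ec$ from Lemma~\ref{le:stealth}(c). For $x\in\Kc$, let $N(x)$ be the sum of $\bar J(x,a)^{-\mu}$ over the points $a\in\sigma\ZZ^m$ that have a witness. Place a ball of radius $\sigma$ around a maximizing witness of each such $a$. A point $x''$ lies in at most $C$ of these balls, because the corresponding vectors $a$ are within $O(\sigma)$ of $h(x'')-h(x)$. By (W1), $N(x)\le C\sigma^{-n}\int_\Oc J(x,x'')^{-\mu}dx''$. Then (W3) gives $\log\int_\Kc N(x)\,dx\le c\Lambda+o(\Lambda)$.

Conditionally on $\Ec$, the density of $X$ is bounded and supported on $\Kc$. Put $L=\EE[\log\bar J(X,[A])\mid\Ec]$. Apply the Donsker--Varadhan inequality to the conditional law of $(X,[A])$ and the product of its marginals. By (W2),
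\[
L\le I(X;[A]\mid\Ec)+o(\Lambda).
\]
Next compare the law of $[A]$ given $X=x$ and $\Ec$ with the distribution $\bar J(x,a)^{-\mu}/N(x)$. Nonnegativity of the divergence and Jensen's inequality give
\[
H([A]\mid X,\Ec)\le\mu L+\EE[\log N(X)\mid\Ec]\le\mu L+c\Lambda+o(\Lambda).
\]
Moreover, $\PP[\Ec]\,I(X;[A]\mid\Ec)\le I(X;A)+\log2$. Lemma~\ref{le:stealth}(a) and Proposition~\ref{pr:quant}(a) control the complement of $\Ec$, so that
\begin{align*}
H([A]\mid X)&\le\log2+\PP[\Ec]\,H([A]\mid X,\Ec)+\PP[\Ec^{\mathsf c}]\,H([A]\mid\Ec^{\mathsf c})\\
&\le\mu I(X;A)+c\Lambda+\eta m\Lambda+o(\Lambda).
\end{align*}
Since $\eta$ is arbitrary, Lemma~\ref{le:stealth}(b) yields \eqref{eq:line}.
\end{proof}

\subsection{The Weight of a Flow-Metered Grid}

Let $k=\ell-n$. If $k=0$, then $d_\Gc\equiv0$ and no converse is needed, so assume $k\ge1$. Let $\Cm\in\ZZ^{\ell\times k}$ be a signed fundamental cycle matrix of $\Gc$. Then $\Cm^\Tt\Bm=\mathbf 0$, and the rows of $\Cm$ indexed by $S$ have rank $\kappa(S)$.

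For $w\in\RR^\ell$, $\Gamma\subseteq\{1,\dots,k\}$ and $U\subseteq E$ with $|U|=k+|\Gamma|$, let $p_{U,\Gamma}(w)$ be the determinant of the rows $U$ of the block matrix $\big(\Cm\ \ \diag(w)\Cm_{\cdot,\Gamma}\big)$. Laplace expansion gives
\begin{equation}\label{eq:laplace}
p_{U,\Gamma}(w)=\sum_{F\subseteq U,\ |F|=|\Gamma|}\pm\det\Cm_{U\setminus F,\cdot}\,\det\Cm_{F,\Gamma}\prod_{e\in F}w_e .
\end{equation}
Define
\begin{equation}
\Js(w)=\max_{U,\Gamma}\ \sigma^{-|\Gamma|}\,|p_{U,\Gamma}(w)| .
\end{equation}
The choice $\Gamma=\emptyset$ shows that $\Js\ge1$. Write $u=\Bm x+\alpha$ and $u'=\Bm x'+\alpha$, and let $\Oc$ be the set of $x\in\Xc$ with $\cos u_e\ne0$ for all $e$. The weight is
\begin{equation}\label{eq:weight}
J(x,x')=\Js(w),\qquad w_e=\frac{\cos u_e}{\cos u'_e}.
\end{equation}

The next lemma states that an attack vector of large weight is plausible in few states. Its proof uses the description of feasible flows by cycle equations, as in \cite{li}.

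\begin{lemma}\label{le:states}
For every $\alpha$, the weight \eqref{eq:weight} satisfies (W1) and (W2).
\end{lemma}

\begin{proof}
Let $w'-w=O(\sigma)$. Expand $p_{U,\Gamma}(w')$ by linearity in its last $|\Gamma|$ columns, and then apply Laplace expansion along the columns that contain $w'-w$. Each resulting term has the form $p_{U',\Gamma'}(w)\,O(\sigma^{|\Gamma|-|\Gamma'|})$. Hence
\begin{equation}\label{eq:stable}
\Js(w')\le C\,\Js(w),
\end{equation}
and the same holds with $w$ and $w'$ exchanged. The cosines are bounded away from zero near $\Kc$, so (W1) follows.

Since $\bar J\le C\sigma^{-k}$, condition (W2) holds with the bound $C\Lambda$ once it is shown that
\begin{equation}\label{eq:weak}
\vol\{x\in\Kc:\bar J(x,a)\ge t\}\le C/t\qquad\text{for all $a$ and all $t\ge1$}.
\end{equation}
Let $\bar a$ be the image of $a$ under a left inverse of $\Mm$. Any witness satisfies $\phi(x')=\phi(x)+\bar a+O(\sigma)$. Choose $\gamma>0$ with $|\phi_e|\le1-2\gamma$ on $\Kc$ for all $e$. One has $u_e=\Theta_e(\phi_e(x))$ and $u'_e=\tilde\Theta_e(\phi_e(x'))$, where $\Theta_e$ and $\tilde\Theta_e$ are branches of the arcsine from a finite list. It is enough to fix these branches and to bound the volume of the set $\Omega$ of those $x$ that have a witness with these branches and with $J(x,x')\ge t$.

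Put $\omega_e(f)=\cos\Theta_e(f_e)/\cos\tilde\Theta_e(f_e+\bar a_e)$. Let $\tilde\Omega$ be the set of $f\in\RR^\ell$ such that $f$ and $f+\bar a$ lie in $(-1+\gamma,1-\gamma)^\ell$ and
\begin{equation}\label{eq:tube}
\|\Cm^\Tt(\Theta(f)-\alpha)\|\le C_1\sigma,\qquad
\|\Cm^\Tt(\tilde\Theta(f+\bar a)-\alpha)\|\le C_1\sigma,\qquad
\Js(\omega(f))\ge t/C_1 .
\end{equation}
For a large constant $C_1$, the identity $\Cm^\Tt\Bm=\mathbf 0$ and \eqref{eq:stable} show that $\tilde\Omega$ contains $\phi(\Omega)+[0,\sigma]^\ell$. If $T$ is a spanning tree, the map $x\mapsto\phi_T(x)$ is injective on $\Omega$, and its Jacobian determinant is bounded away from zero. Integrating first over the $k$ coordinates outside $T$ gives
\begin{equation}\label{eq:lowvol}
\vol\tilde\Omega\ge C^{-1}\sigma^k\vol\Omega .
\end{equation}

For an upper bound, cover $\tilde\Omega$ by the finitely many parts on which $|p_{U,\Gamma}(\omega(f))|\ge\sigma^{|\Gamma|}t/C_1$. In one such part, fix the coordinates outside $U$ and consider the map
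\[
\Psi:\ f_U\mapsto\big(\Cm^\Tt\Theta(f),\ (\Cm_{\cdot,\Gamma})^\Tt\tilde\Theta(f+\bar a)\big)\in\RR^{k+|\Gamma|}.
\]
Its Jacobian determinant is $p_{U,\Gamma}(\omega(f))/\prod_{e\in U}\cos\Theta_e(f_e)$, which has modulus at least $\sigma^{|\Gamma|}t/C_1$ on the slice. By \eqref{eq:tube}, the image of the slice lies in a ball of radius $2C_1\sigma$.

Every point has at most $C$ preimages at which this determinant is nonzero. To see this, associate with a preimage the numbers $z_e=\exp(\ii\Theta_e(f_e))$ and $\tilde z_e=\exp(\ii\tilde\Theta_e(f_e+\bar a_e))$, $e\in U$, which determine it. They satisfy $|z_e|^2=|\tilde z_e|^2=1$ and $\operatorname{Im}\tilde z_e-\operatorname{Im}z_e=\bar a_e$. They also satisfy the equations that prescribe $\exp(\ii\Psi_j)$ for each coordinate $j$. As $\Cm$ is integral and $z_e^{-1}=\bar z_e$, all of these are polynomial equations of bounded degree in the real and imaginary parts. The solution is isolated: a nearby solution lies on the same branches and has the same value of $\Psi$, and $\Psi$ is locally injective. By Milnor's theorem \cite{milnor}, a subset of $\RR^N$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{N-1}$ connected components. This bounds the number of preimages.

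The area formula now bounds the volume of the slice by $C\sigma^{k+|\Gamma|}/(\sigma^{|\Gamma|}t)$. Hence $\vol\tilde\Omega\le C\sigma^k/t$, which together with \eqref{eq:lowvol} proves \eqref{eq:weak}.
\end{proof}

It remains to show that few pairs of states have small weight. This is where the topology enters. For $\mu\ge1$ define
\begin{equation}\label{eq:c}
c(\mu)=\max_{S\subseteq E}\big(\nu(S)-\mu\kappa(S)\big)\ge0,
\end{equation}
and note that $\rho^\star=n-c(1)$. Call a set of edges \emph{independent} if its rows of $\Cm$ are linearly independent. By the matroid union theorem \cite[Ch.~42]{schrijver}, the unions of two independent sets are the independent sets of a matroid with rank function
\begin{equation}\label{eq:union}
\kappa_2(S)=\min_{S'\subseteq S}\big(|S\setminus S'|+2\kappa(S')\big).
\end{equation}
If $S'$ attains this minimum, then $\kappa_2(S)-\kappa(S)=\kappa(S')+\nu(S)-\nu(S')$. Since $\nu(S)\ge\nu(S')$ and $\mu\ge1$, it follows that
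\begin{equation}\label{eq:comb}
\nu(S)-\mu\big(\kappa_2(S)-\kappa(S)\big)\le\nu(S')-\mu\kappa(S')\le c(\mu).
\end{equation}

\begin{lemma}\label{le:pairs}
For almost every $\alpha\in\RR^\ell$, the weight \eqref{eq:weight} satisfies (W3) with $c=c(\mu)$ for every rational $\mu\ge1$.
\end{lemma}

\begin{proof}
Assume first that $\Lambda$ is a positive integer. Order the edges arbitrarily. Let $\Pc$ be the finite set of nonzero polynomials among the $p_{U,\Gamma}$ and their partial derivatives of all orders. These polynomials have integer coefficients and degree at most one in each variable.

If $w_e$ is the last variable that occurs in $p\in\Pc$, then $p=w_e\,\partial_ep+p_0$, where $\partial_ep$ and $p_0$ depend only on earlier variables. When $\partial_ep(w)\ne0$, call $-p_0(w)/\partial_ep(w)$ a \emph{root at $e$}. There are at most $|\Pc|$ roots at $e$, and they are determined by the earlier coordinates of $w$. Let $q_e$ be the largest $q\in\{1,\dots,\Lambda\}$ such that $w_e$ is at distance at least $\sigma\exp(q)$ from every root at $e$, and let $q_e=0$ if there is no such $q$. Put
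\[
S_i=\{e:q_e\ge i\},\qquad S_1\supseteq S_2\supseteq\dots\supseteq S_\Lambda .
\]

\emph{Step 1. If all variables of $p\in\Pc$ are indexed by $S_1$, then $p$ has a monomial $\prod_{e\in F}w_e$ such that $|p(w)|\ge\prod_{e\in F}\sigma\exp(q_e)$.}

The proof is by induction on the number of variables. A nonzero constant has modulus at least one. Otherwise let $w_e$ be the last variable of $p$. The induction hypothesis applies to $\partial_ep$, gives a set $F'$, and shows that $\partial_ep(w)\ne0$. Then $|p(w)|$ equals $|\partial_ep(w)|$ times the distance from $w_e$ to a root at $e$. Hence $F=F'\cup\{e\}$ has the required property.

\emph{Step 2. For every $w$,}
\begin{equation}\label{eq:step2}
\log\Js(w)\ge\sum_{i=1}^\Lambda\big(\kappa_2(S_i)-\kappa(S_i)\big).
\end{equation}

In the union matroid, extend a basis of $S_\Lambda$ successively to bases of $S_{\Lambda-1},\dots,S_1$. This gives $U_0\subseteq S_1$ with $|U_0\cap S_i|=\kappa_2(S_i)$ for all $i$. Write $U_0=F_1\cup F_2$ with $F_1$ and $F_2$ independent, and extend $F_1$ to a maximal independent subset of $S_1$. By the maximality of $U_0$, this does not change the union. After removing the common elements from $F_2$, one has $|F_2|=\kappa_2(S_1)-\kappa(S_1)$.

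Extend $F_1$ further to an independent set of size $k$. The new edges lie outside $S_1$. Put $U=F_1\cup F_2$, and choose $\Gamma$ with $|\Gamma|=|F_2|$ and $\det\Cm_{F_2,\Gamma}\ne0$. By \eqref{eq:laplace}, the polynomial $p_{U,\Gamma}$ is nonzero. If $F$ indexes any of its monomials, then $U\setminus F$ is independent, and therefore
\[
|F\cap S_i|\ge|U\cap S_i|-\kappa(S_i)=\kappa_2(S_i)-\kappa(S_i).
\]
For $i=1$ this shows that $F\subseteq S_1$, so Step 1 applies to $p_{U,\Gamma}$. For one such $F$ it gives $\log\Js(w)\ge\sum_{e\in F}q_e=\sum_i|F\cap S_i|$, which proves \eqref{eq:step2}.

\emph{Step 3. Let $x$ and $x'$ be uniform on $\Xc$, let $\alpha$ be uniform on $[0,2\pi]^\ell$, all independent, and let $w$ be given by \eqref{eq:weight}. Then each value of $(q_e)_{e\in E}$ has probability at most}
\begin{equation}\label{eq:step3}
C\Lambda^n\sigma^n\exp\Big(\sum_{i=1}^\Lambda\nu(S_i)\Big).
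\end{equation}

With $y=\Bm(x'-x)$, one has $w_e=\cos y_e+\sin y_e\tan u'_e$. Given $(x,x')$, the variables $\tan u'_e$ are independent and standard Cauchy. The $w_e$ are thus conditionally independent, with densities at most $1/|\sin y_e|$. Given also the earlier coordinates of $w$, the probability that $q_e=q$ is at most
\[
\min\{1,\ C\sigma\exp(q)/|\sin y_e|\}.
\]
Indeed, for $q<\Lambda$ the variable $w_e$ must be within $\sigma\exp(q+1)$ of a root, and for $q=\Lambda$ the bound equals one.

Multiply these bounds along the order of the edges, and keep only the factors that belong to a spanning tree $T$. The matrix $\Bm_{T,\cdot}$ is unimodular, so the variables $y_e$, $e\in T$, are independent and uniform modulo $2\pi$. The factor of $e$ has mean at most $C\Lambda\sigma\exp(q_e)$. Choose $T$ to contain a maximal forest of each of the nested sets $E\setminus S_i$. Then $|T\cap S_i|=\nu(S_i)$, so $\sum_{e\in T}q_e=\sum_i\nu(S_i)$. This proves \eqref{eq:step3}.

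\emph{Step 4.} The vector $(q_e)$ takes at most $(\Lambda+1)^\ell$ values. Combining \eqref{eq:step2}, \eqref{eq:step3} and \eqref{eq:comb} gives
\[
\EE\big[\Js(w)^{-\mu}\big]\le C\Lambda^{n+\ell}\sigma^{n-c(\mu)} .
\]
By Markov's inequality and the Borel--Cantelli lemma, for almost every $\alpha$ the integral in (W3) is at most $\Lambda^{n+\ell+2}\sigma^{n-c(\mu)}$ for all large integers $\Lambda$. The integral is monotone in $\sigma$, so the bound extends to all small $\sigma$ at the cost of a constant factor. The union of the exceptional sets over rational $\mu$ is null.
\end{proof}

\subsection{The Optimal Trade-off}

\begin{theorem}\label{th:main}
Consider a flow-metered grid with metering graph $\Gc$. Assume that the vector of phases of the single edges lies outside a Lebesgue null set that depends only on $\Gc$; nothing is excluded if all edges are double. Then, for every bounded state density, every $\delta>0$ and every $\rho>0$,
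\begin{equation}\label{eq:main}
\lim_{\sigma\to0}\frac{I^\star_\sigma\big(\rho\log(1/\sigma)\big)}{\log(1/\sigma)}=d_\Gc(\rho).
\end{equation}
For $\rho=0$, the lower limit is at least $d_\Gc(0)$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:ach}. By Fubini's theorem, almost every choice of the phases of the single edges can be completed, by admissible phases of the double edges, to a vector $\alpha$ for which Lemma~\ref{le:pairs} holds. Represent $h$ with this $\alpha$. Lemmas~\ref{le:weight}--\ref{le:pairs} show that stealthy attacks satisfy
\begin{equation}\label{eq:support}
I(X;Y_A)+\mu I(X;A)\ge(n-c(\mu))\Lambda-o(\Lambda)
\end{equation}
for each rational $\mu\ge1$.

Fix $\rho\ge0$, and let $-\mu$ be the slope of a linear piece of $d_\Gc$ that contains $\rho$. All the points \eqref{eq:points} lie on or above the line through this piece. If $\mu\ge1$, then
\[
d_\Gc(\rho)+\mu\rho\le\min_S\big(n-\nu(S)+\mu\kappa(S)\big)=n-c(\mu),
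\]
and \eqref{eq:support} gives the lower bound. If $\mu<1$, then $d_\Gc(\rho)+\mu\rho\le\mu\rho^\star$. In that case the lower bound follows from
\[
I(X;Y_A)+\mu I(X;A)\ge\mu\big(I(X;Y_A)+I(X;A)\big)\ge\mu\rho^\star\Lambda-o(\Lambda),
\]
where the last step is \eqref{eq:support} with $\mu$ replaced by one.
\end{proof}

\begin{corollary}\label{co:graph}
The function $d_\Gc$ in Theorem~\ref{th:main} has the following properties.
\begin{enumerate}
\item[(a)] $d_\Gc(0)=n-b$, where $b$ is the number of bridges of $\Gc$.
\item[(b)] If $b=0$, then its initial slope is $-\max\{1,1/(s-1)\}$, where $s=\min_{\nu(S)>0}|S|/\nu(S)$ is the strength of $\Gc$.
\item[(c)] $d_\Gc(\rho)=0$ if and only if $\rho\ge\rho^\star$, and $\rho^\star=\max|T_1\setminus T_2|$ over pairs of spanning trees.
\item[(d)] $d_\Gc(\rho)=(n-\rho)^+$ for all $\rho$ if and only if $\Gc$ has two edge-disjoint spanning trees. The least number of edges that must be added to achieve this is $n-\rho^\star$, and it suffices to double existing edges.
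\end{enumerate}
\end{corollary}

\begin{proof}
One has $\kappa(S)=0$ exactly when $S$ consists of bridges, which gives (a). In (b), the modulus of the slope is the largest of $n/\rho^\star$ and the ratios $\nu(S)/\kappa(S)$, $S\ne\emptyset$. The maximum of the latter is $1/(s-1)$. The former is at least one. It is at most $\max\{1,1/(s-1)\}$, because $\rho^\star=(n-\nu(S))+\kappa(S)$ for some $S$.

The coordinates of each point in \eqref{eq:points} add up to at least $\rho^\star$, and $\rho^\star\le n$. Hence $(\rho^\star-\rho)^+\le d_\Gc(\rho)\le(n-\rho)^+$ and $d_\Gc(\rho^\star)=0$. The matroid union theorem for forests gives $\max|T_1\cup T_2|=n+\rho^\star$. This proves (c) and the equivalence in (d). An added edge increases $\rho^\star$ by at most one. Conversely, the $n-\rho^\star$ edges shared by a maximizing pair of trees are single edges, and doubling them separates the two trees.
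\end{proof}

The attacks of \cite{sun} are independent of the state. Part (a) shows that no attack of that kind, Gaussian or otherwise, removes more than one DoF per bridge. Part (b) shows that a weakly meshed grid amplifies stolen information. On a ring of $n+1\ge3$ buses with one meter per line, $d_\Gc(\rho)=n(1-\rho)^+$. There the attacker chooses its injections on $n$ lines at random, and needs only the one number that closes the loop. The function $c(\mu)$, and with it $d_\Gc$, can be computed in polynomial time, since \eqref{eq:c} is the network attack problem solved in \cite{cunningham}.

\begin{corollary}\label{co:extra}
Suppose that arbitrary analytic meters are added to a grid that satisfies the assumptions of Theorem~\ref{th:main}. For $\rho>0$, all limit points of $I^\star_\sigma(\rho\Lambda)/\Lambda$ lie between $d_\Gc(\rho)$ and $(n-\rho)^+$. In particular, with known voltage magnitudes, the limit is $(n-\rho)^+$ whenever active flows are metered at both ends of a spanning tree of lines with nonzero resistance and reactance. No further parameter values are excluded in this case.
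\end{corollary}

\begin{proof}
Restricting an attack to a subset of the meters increases none of the three quantities in \eqref{eq:problem}, which gives the lower bound. The upper bound is Proposition~\ref{pr:one}. By \eqref{eq:ends}, the meters in the last statement form a spanning tree of double edges.
\end{proof}

The last case includes the meter set used in \cite{sun}, namely injections and flows in both directions, on a grid with lossy lines.

\subsection{Unknown Voltage Magnitudes}

Let the state now consist of all voltage magnitudes $v_i$, in per unit, and the non-reference angles, and let $n$ be their total number. For a line $e=ij$ with angle difference $\theta_e$, put $s_e=v_iv_j\exp(\ii\theta_e)$. In the $\pi$-model with series impedance $z_e$ and charging susceptance $b_e$, the complex flows at its two ends are
\begin{equation}\label{eq:pi}
(\beta_ev_i^2-s_e)/\bar z_e\quad\text{and}\quad(\beta_ev_j^2-\bar s_e)/\bar z_e,\qquad\beta_e=1-\ii b_e\bar z_e/2 .
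\end{equation}
The real and imaginary parts of $\beta_e$ are both nonzero when the resistance and the charging are nonzero and the product of reactance and charging differs from $2$.

\begin{theorem}\label{th:full}
Consider a grid with at least two buses and unknown voltage magnitudes, all of which are metered. Suppose that the active and reactive flows are metered at both ends of each line of a spanning tree $T$, and that $\operatorname{Re}\beta_e\operatorname{Im}\beta_e\ne0$ for $e\in T$. Any other analytic meters are allowed. Then, for every bounded state density and all $\delta,\rho>0$,
\[
\lim_{\sigma\to0}I^\star_\sigma(\rho\Lambda)/\Lambda=(n-\rho)^+ .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:one}, it is enough to verify the conditions of Lemma~\ref{le:weight} with $\mu=1$ and $c=0$. Let $\Oc$ be the set where all $v_i\ne0$, and put
\[
J(x,x')=\prod_i\max\Big\{1,\frac{|v_i-v'_i|}\sigma\Big\}\prod_{e\in T}\max\Big\{1,\frac{|\sin(\theta_e-\theta'_e)|}\sigma\Big\}.
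\]
The magnitudes and the angles $\theta_e$, $e\in T$, taken modulo $2\pi$, are volume-preserving coordinates. Condition (W1) is immediate. The reciprocal of each of the $n$ factors has integral $O(\sigma\Lambda)$, which gives (W3).

Multiply the two flows in \eqref{eq:pi} by $\bar z_e$ and subtract the conjugate of the second from the first. The result is $\beta_ev_i^2-\bar\beta_ev_j^2$, which determines $v_i^2$ and $v_j^2$. Hence all $v_i$, $v_i^2$ and $s_e$, $e\in T$, are real linear functions of $h$. A vector $a$ therefore determines numbers $a_i$, $\tilde a_i$ and $a_e$ such that every witness satisfies
\[
v'_i-v_i=a_i+O(\sigma),\qquad (v'_i)^2-v_i^2=\tilde a_i+O(\sigma),\qquad s'_e-s_e=a_e+O(\sigma).
\]
Fix powers of two $t_i,t_e\ge1$, and consider the $x\in\Kc$ that have a witness for which the factors of $J$ lie in $[t_i,2t_i)$ and $[t_e,2t_e)$. The relation $2a_iv_i+a_i^2=\tilde a_i+O(\sigma)$ confines $v_i$ to an interval of length $C/t_i$. Given the magnitudes, $|s_e+a_e|^2$ is a constant plus a sinusoid of $\theta_e$, so it has at most two monotone arcs per period. Its value must be within $O(\sigma)$ of $(v_i+a_i)^2(v_j+a_j)^2$, and its derivative is $-2v_iv_jv'_iv'_j\sin(\theta_e-\theta'_e)+O(\sigma)$. This confines $\theta_e$ to a set of measure $C/t_e$. Both statements are trivial for bounded $t_i$ and $t_e$.

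These $x$ thus have volume at most $C/(\prod_it_i\prod_et_e)$. There are $O(\Lambda^n)$ choices of the powers of two, so (W2) holds with the bound $C\Lambda^n$.
\end{proof}

\section{Side Information of Limited Entropy}\label{sec:entropy}

The amplification in Corollary~\ref{co:graph}(b) uses side information that is matched to the attacker's own random choices. This section considers an attacker that receives only a discrete message $W$ of limited entropy, such as quantized telemetry, and shares no key with its source. Formally, $X\to W\to A$ is a Markov chain.

Define the \emph{curvature rank} $r$ of $h$ as the largest rank of $\sum_j\xi_j\nabla^2h_j(x)$, over all $x$ at which $\Hm(x)$ has rank $n$ and all $\xi\in\RR^m$ with $\xi^\Tt\Hm(x)=\mathbf 0$. Linear models have $r=0$.

The proof below bounds incidences by Fourier decay, a method used for distance sets by Falconer \cite{falconer}. It relies on the following form of Littman's theorem \cite{littman}. If $g$ is smooth near $y_0\in\RR^n$ and its Hessian at $y_0$ has rank at least $r$, then every smooth $\chi$ supported close enough to $y_0$ satisfies
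\begin{equation}\label{eq:littman}
\sup_{\vartheta\in\RR^n}\Big|\int\chi(y)\exp\big(\ii\lambda g(y)-\ii\vartheta^\Tt y\big)\,dy\Big|\le C|\lambda|^{-r/2},\qquad\lambda\ne0 .
\end{equation}

\begin{theorem}\label{th:entropy}
Let $h$ be analytic and observable with curvature rank $r$, and let $X$ have a bounded density. Every stealthy attack generated from a discrete message $W$ satisfies
\[
I(X;Y_A)\ge r\Lambda-H(W)-o(\Lambda).
\]
\end{theorem}

\begin{proof}
Assume $r\ge1$. Choose $n$ meters whose Jacobian determinant is not identically zero, and mark restriction to them by a superscript $\circ$. Put $U=[h^\circ(X)]$ and $V=[A^\circ]$, which are independent given $W$. The main claim is that
\begin{equation}\label{eq:claim}
H(U\mid W)+H(V\mid W)\le(2n-r)\Lambda+o(\Lambda).
\end{equation}
The restricted attack is stealthy, so Lemma~\ref{le:stealth} applies to $h^\circ$. It gives $H(U\mid W)\ge n\Lambda-I(X;W)-o(\Lambda)$. Together with \eqref{eq:claim}, this yields
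\[
H(V\mid X)\le H(W\mid X)+H(V\mid W)\le H(W)+(n-r)\Lambda+o(\Lambda),
\]
and Lemma~\ref{le:stealth}(b) for $h^\circ$ then proves the theorem.

To prove \eqref{eq:claim}, let $(x_0,\xi_0)$ attain the rank $r$. Let $\xi(x)$ be $\det(\Hm(x)^\Tt\Hm(x))$ times the projection of $\xi_0$ onto the orthogonal complement of the columns of $\Hm(x)$. This is a polynomial in the entries of $\Hm(x)$, so it is analytic. Let $\Oc$ be the set where $\Hm^\circ(x)$ is invertible and $\sum_j\xi_j(x)\nabla^2h_j(x)$ has rank $r$. By analyticity it is open and has full measure. Fix $\eta>0$ and take $\Kc$ and $\Ec$ from Lemma~\ref{le:stealth}(c).

For $x_1\in\Kc$ put $\xi=\xi(x_1)$. Near $x_1$ one can write $\xi^\Tt h=g\circ h^\circ$. At $h^\circ(x_1)$ the gradient of $g$ vanishes, and hence its Hessian has rank $r$. Choose $0\le\chi\le1$ that satisfies \eqref{eq:littman} and equals one near $h^\circ(x_1)$. By compactness, $\Ec$ is covered by finitely many events $\Ec'$, on each of which a witness lies in a small neighborhood of one such $x_1$.

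Let $\tilde U$ and $\tilde V$ be obtained by adding to $U$ and $V$ independent vectors that are uniform on $[0,\sigma)^n$, and put
\[
G=g(\tilde U+\tilde V)-\xi^\Tt h(X)-\xi^\Tt A .
\]
On $\Ec'$, one has $\chi(\tilde U+\tilde V)=1$ and $|G|\le C_1\sigma$. Write $\imath_U=-\log P_{U|W}(U|W)$ and define $\imath_V$ likewise. Let $L=(2n-r+\eta)\Lambda$ and $\Bc_j=\{\imath_U\ge j,\ \imath_V\ge L-j\}$. The Fej\'er kernel $\int_{-1}^1(1-|t|)\exp(\ii ts)\,dt$ is nonnegative, and it is at least $1/2$ for $|s|\le1$. With $\lambda=t/(C_1\sigma)$, it follows that
\begin{equation}\label{eq:fejer}
\PP[\Ec'\cap\Bc_j\mid W]\le2\int_{-1}^1\Big|\EE\big[\mathbf 1_{\Bc_j}\,\chi(\tilde U+\tilde V)\exp(\ii\lambda G)\mid W\big]\Big|\,dt .
\end{equation}
By conditional independence, the expectation equals
\[
\iint f_1(y)f_2(y')\,\chi(y+y')\exp\big(\ii\lambda g(y+y')\big)\,dy\,dy',
\]
where
\[
f_1(y)=\sigma^{-n}\,\EE\big[\mathbf 1\{U=[y],\ \imath_U\ge j\}\exp(-\ii\lambda\xi^\Tt h(X))\mid W\big]
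\]
and $f_2$ is defined in the same way from $V$, $L-j$ and $A$. These functions satisfy $\|f_1\|_2^2\le\sigma^{-n}\exp(-j)$ and $\|f_2\|_2^2\le\sigma^{-n}\exp(j-L)$. By Plancherel's theorem and \eqref{eq:littman}, the modulus of the expectation is at most
\[
C|\lambda|^{-r/2}\sigma^{-n}\exp(-L/2)\le C|t|^{-r/2}\sigma^{\eta/2}.
\]
It is also at most one. Splitting the integral at $|t|=\sigma^{\eta/(2r)}$ bounds \eqref{eq:fejer} by $C\sigma^{\eta/(4r)}$.

The event $\Bc=\{\imath_U+\imath_V\ge L+1\}$ is covered by the $\Bc_j$ with $j=0,1,\dots,\lceil L\rceil$. Hence $\PP[\Bc]\le\eta+C\Lambda\sigma^{\eta/(4r)}\le2\eta$. Let $P_\Bc$ be the law of $(U,V)$ given $\Bc$. Since $\imath_U+\imath_V=-\log P_{UV|W}(U,V|W)$ and $\log t\le t$,
\[
\EE\big[\mathbf 1_\Bc(\imath_U+\imath_V)\big]\le\EE\Big[\frac{P_\Bc(U,V)}{P_{UV|W}(U,V|W)}\Big]+\PP[\Bc]\,H(U,V\mid\Bc)\le4\eta n\Lambda+C,
\]
by Lemma~\ref{le:stealth}(a) and Proposition~\ref{pr:quant}(a). The left side of \eqref{eq:claim} is therefore at most $L+4\eta n\Lambda+C$. Since $\eta$ is arbitrary, \eqref{eq:claim} follows.
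\end{proof}

\begin{corollary}\label{co:entropy}
A flow-metered grid with $b$ bridges and arbitrary phases has $r\ge n-b$. Consequently, stealthy attacks with $H(W)\le\rho\Lambda$ leave at least $n-b-\rho$ DoF. If $b=0$ and $\rho>0$, the best of them leave exactly $(n-\rho)^+$ DoF.
\end{corollary}

\begin{proof}
Suppose that no $u_e$ is a multiple of $\pi/2$. Given a circulation $\zeta$, that is, $\Bm^\Tt\zeta=\mathbf 0$, choose $\xi$ with $(\Mm^\Tt\xi)_e=\zeta_e/\cos u_e$. Then $\xi^\Tt\Hm(x)=\mathbf 0$, and the Hessian of $\xi^\Tt h$ is minus the weighted Laplacian $\Bm^\Tt\diag(\zeta_e\tan u_e)\Bm$. This form is a direct sum over the components that remain when the bridges are deleted. It suffices to make the form of each component nonsingular after one of its buses is grounded.

Such a component is built from the grounded bus by adding ears, which are paths whose interior buses are new and whose ends, possibly equal, are already present. Let $t_e=\pm\tan u_e$, with the sign given by the orientation of $e$ along its ear. The sum of $1/t_e$ over an ear is not identically zero, because its terms have poles on distinct hyperplanes. Fix $x$ at which all these sums are nonzero.

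Suppose that the form on the subgraph built so far has determinant $D\ne0$, and that the next ear has $j$ interior buses. Add to $\zeta$ a circulation of size $\epsilon$ that runs along the ear and returns through that subgraph. The new determinant is
\[
\epsilon^j\Big(D\prod_{e}t_e\sum_{e}\frac1{t_e}+O(\epsilon)\Big),
\]
where $e$ ranges over the ear. It is nonzero for small $\epsilon\ne0$. By induction, $r\ge n-b$. The other statements follow from Theorem~\ref{th:entropy} and Proposition~\ref{pr:one}.
\end{proof}

With a constant message, Corollary~\ref{co:entropy} extends the bound $n-b$ for state-independent attacks to all impedances, including lossless lines.

\section{Evaluation on the IEEE 14-Bus Topology}\label{sec:ieee}

Consider the topology of the IEEE 14-Bus test system with known voltage magnitudes, one active flow meter per branch, and phases outside the null set of Theorem~\ref{th:main}. Here $n=13$ and $\ell=20$. The trade-off can be evaluated by hand.

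Three sets $S$ are relevant. The bridge 7--8 gives the point $(0,12)$. The thirteen branches that have an end outside buses 1 to 5 give $(4,4)$. The set of all branches gives $(7,0)$.

To see that no other set does better, contract in turn the following groups of branches: the seven branches among buses 1 to 5; \{4--7, 4--9, 7--9\}; \{6--12, 6--13, 12--13\}; \{5--6, 9--14, 13--14\}; \{6--11, 9--10, 10--11\}; and the bridge. The first group has rank $4$ and strength $7/4$. Each of the next four is a triangle when its turn comes. By submodularity of the rank, $\nu(S)$ is at most the sum of the corresponding quantities in these six graphs. Hence $c(\mu)\le(4-3\mu)^++4(2-\mu)^++1$ for $\mu\ge1$. Taking $\mu=2$ and $\mu=4/3$ in \eqref{eq:support} shows that
\begin{equation}
d_\Gc(\rho)=\max\Big\{12-2\rho,\ \tfrac43(7-\rho),\ 0\Big\}.
\end{equation}

Under the linearized model, an attacker with no information about the state removes all thirteen DoF. Under the AC model it removes at most one. Each of the first four DoF that it steals destroys two, and seven are needed to remove everything. With a message and no shared key it needs at least twelve, by Corollary~\ref{co:entropy}. By Corollary~\ref{co:graph}(d), six additional flow meters, and no fewer, raise the trade-off to $(13-\rho)^+$. By Proposition~\ref{pr:one}, no further unprotected meter improves on that.

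\section{Conclusions}\label{sec:conc}

The trade-off between the information that a stealthy attacker has about the state and the information that it denies to the operator has been determined for flow-metered AC grids with known voltage magnitudes and almost all impedance angles, in the limit of small noise. It depends only on the metering graph, and not on the bounded state density or on the positive KL budget. Two edge-disjoint spanning trees give the operator the best trade-off that any set of unprotected meters can give.

The results are of first order in $\log(1/\sigma)$. Their error terms depend on the network and on the state density, so they give no guarantee at a specified signal-to-noise ratio. It is not shown here that the phases of a lossless grid lie outside the null set of Theorem~\ref{th:main}, although Proposition~\ref{pr:ach} and Corollary~\ref{co:entropy} do cover that case. The exact trade-off also remains open for general placements of injection meters, and for partially metered grids with unknown voltage magnitudes.

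\end{document}
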